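# The Equilibria Reached by the Sequential NCP Algorithm and Other Regularization Methods for EPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which equilibria of an equilibrium problem with equilibrium constraints (EPEC) are limits of Su's sequential nonlinear complementarity (SNCP) algorithm. We show that, for generic smooth data, an equilibrium satisfying the MPEC-LICQ is such a limit if and only if no two leaders have multipliers of opposite sign at a nondegenerate complementarity pair. Near any other such equilibrium, the subproblem with parameter $t$ has smallest residual $(\kappa+o(1))t$, with an explicit $\kappa>0$. We then consider all regularizations of the shared constraints that satisfy the MFCQ and have C-stationary limits under data perturbations. Let there be $K\ge2$ leaders and $m$ complementarity pairs. We prove that a regularization which generically reaches every equilibrium satisfying the MPEC-LICQ and upper-level strict complementarity exists if and only if $K\le m$, and that it is never semialgebraic.

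## 1 Introduction

An *Equilibrium Problem with Equilibrium Constraints* (EPEC) is a game in which each of $K$ leaders solves a *Mathematical Program with Equilibrium Constraints* (MPEC). We consider the case in which the leaders share the followers' variables and $m$ complementarity constraints $0\le G\perp H\ge0$. The SNCP algorithm of Su [15] applies Scholtes's relaxation $G\circ H\le te$ [13] to all leaders at once, solves their combined KKT system NCP($t$), and drives $t$ to zero. Su gave conditions under which a limit of these solutions is B-stationary. We ask the converse question: *which equilibria are limits?*

For a single leader, the relaxation reaches every sufficiently nondegenerate minimizer [11, 13], and Lämmel and Shikhman [9] extended this to C-stationary points. For several leaders, Leyffer and Munson [10] observed that the combined KKT systems are not square, and obtained square systems by requiring equal multipliers. Later work proves convergence of smoothing methods [4, 7] and penalty methods [5, 6]. To our knowledge, the set of equilibria that a regularization can reach has not been determined.

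The relaxation replaces a branch of the complementarity set by a thin strip. The sign of a leader's multiplier decides against which side of the strip that leader presses; for MPECs this is Corollary 1 of [9]. In an EPEC all leaders must press against the same side. We show that this is generically the only obstruction at equilibria satisfying the MPEC-LICQ, and then determine when a different regularization can remove it.

The paper proceeds as follows. Section 2 defines stationary points, admissible regularization schemes, and regular points. Section 3 characterizes the limits of the SNCP algorithm and the accuracy to which its subproblems can be solved. Section 4 treats arbitrary admissible schemes and proves the threshold $K\le m$. Section 5 computes the probability that an equilibrium is reached in a family of random EPECs.

Our notation follows [15]. The vector of ones is $e$, the Hadamard product is $u\circ v$, and the Jacobian of a mapping has the gradients of its components as rows. A *ray* is a set $\{sd\mid s\ge0\}$ with $d\ne0$. We write $w=(a,b)\in R^{2m}$ and $C=\{w\mid 0\le a\perp b\ge0\}$.

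## 2 Preliminaries on EPECs

### 2.1 Formulation and stationary points

Let $z=(x^1,\dots,x^K,y)\in R^n$, with $x^k\in R^{n_k}$ and $y\in R^m$. Leader $k$ chooses $(x^k,y)$ to solve

$$
\begin{array}{ll}
\text{minimize} & f^k(z)\\
\text{subject to} & g^k(z)\le0,\quad h^k(z)=0,\quad (G(z),H(z))\in C,
\end{array}\tag{1}
$$

where all functions are twice continuously differentiable. A (local) *equilibrium* is a point that (locally) solves (1) for every $k$. An index $i$ is *degenerate* at a feasible point if $G_i=H_i=0$ there, and *nondegenerate* otherwise.

Let $\nabla_k$ denote differentiation with respect to $(x^k,y)$. We use the conditions

$$
\nabla_kf^k+(\nabla_kg^k)^{\mathrm T}\lambda^{g,k}+(\nabla_kh^k)^{\mathrm T}\lambda^{h,k}-(\nabla_kG)^{\mathrm T}u^k-(\nabla_kH)^{\mathrm T}v^k=0,\tag{2}
$$

$$
h^k=0,\qquad 0\ge g^k\perp\lambda^{g,k}\ge0.\tag{3}
$$

**Definition 2.1.** A feasible point $z^*$ is *weakly stationary* if, for each $k$, (2) and (3) hold with $u^k\circ G=v^k\circ H=0$. It is *strongly stationary* if also $u_i^k,v_i^k\ge0$ for all $k$ and all degenerate $i$. *Upper-level strict complementarity* (ULSC) means that $u_i^kv_i^k\ne0$ for all $k$ and all degenerate $i$.

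The *MPEC-LICQ* holds if, for each $k$, the $\nabla_k$-gradients of the vanishing components of $g^k,h^k,G,H$ are linearly independent. We call a weakly stationary point satisfying the MPEC-LICQ *qualified*.

The multipliers of a qualified point are unique, and we put $s^k=u^k+v^k\in R^m$. A local equilibrium satisfying the MPEC-LICQ is strongly stationary [12].

### 2.2 Regularization schemes

A *scheme* consists of continuously differentiable mappings $\varphi_t$ and $\psi_t$ on $R^{2m}$, for $0<t\le1$, whose numbers of components do not depend on $t$. Let $q\ge0$ be the number of components of $\psi_t$. The scheme replaces $C$ in (1) by

$$
C_t=\{w\mid\varphi_t(w)\ge0,\ \psi_t(w)=0\}.
$$

For $w\in C_t$, let $N_t(w)$ be the cone generated by the gradients of the active components of $\varphi_t$ and by the vectors $\pm\nabla\psi_{t,j}(w)$.

**Definition 2.2.** A scheme is *admissible* if it has the following two properties.

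(A1) The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at every point of every $C_t$.

(A2) If $t_\nu\to0$, $w_\nu\in C_{t_\nu}$, $w_\nu\to(a,b)$, and $\xi_\nu\in N_{t_\nu}(w_\nu)$ tends to $(u,v)$, then
$$
(a,b)\in C,\qquad u\circ a=v\circ b=0,\qquad u\circ v\ge0.
$$

It is a *relaxation* if $C\subseteq C_t$ for all $t$. It is *semialgebraic* if $\varphi_t(w)$ and $\psi_t(w)$ are semialgebraic in $(t,w)$.

Property (A2) says that limits of KKT points are C-stationary for the problems $\min\{\xi_\nu^{\mathrm T}w\mid w\in C_{t_\nu}\}$. It is therefore the simplest case of the convergence theorem under data perturbations in [15, Theorem 3.3(i)]. An admissible relaxation has $q=0$, because a function that vanishes on $C$ has zero gradient at the origin.

Scholtes's scheme is $a,b\ge0$, $a\circ b\le te$. The $i$-th pair $(u_i,v_i)$ of a vector in $N_t(w)$ is either nonnegative with $u_ia_i=v_ib_i=0$, or a nonpositive multiple of $(b_i,a_i)$. It follows that the scheme is admissible. So is the smoothing $a,b>0$, $a\circ b=te$, written as $r(w)=0$ with $r$ defined in (7) below. Both are semialgebraic.

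**Definition 2.3.** A point $z$ with $w=(G(z),H(z))\in C_t$ is a *KKT point at level $t$* if, for each $k$, (2) and (3) hold with some $(u^k,v^k)\in N_t(w)$. The scheme *reaches* $z^*$ if there are $t_\nu\to0$ and KKT points $z_\nu$ at level $t_\nu$ with $z_\nu\to z^*$.

The next lemma is the usual argument for the convergence of multipliers [13].

**Lemma 2.4.** If an admissible scheme reaches $z^*$ and the MPEC-LICQ holds at $z^*$, then $z^*$ is qualified. Moreover, the multipliers $(\lambda^{g,k},\lambda^{h,k},u^k,v^k)$ at $z_\nu$ converge to those at $z^*$.

*Proof.* Feasibility of $z^*$ follows from (A2) with $\xi_\nu=0$. Suppose the multipliers of some leader are unbounded. Divide (2) by their norm and pass to a limit along a subsequence. By (A2), we obtain a nontrivial vanishing combination of the gradients of the constraints active at $z^*$. This contradicts the MPEC-LICQ. So the multipliers are bounded. By (A2), each accumulation point satisfies Definition 2.1, and such multipliers are unique. □

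### 2.3 Regular points

Let $z^*$ be qualified, with multiplier vector $\lambda^*$. Let $\mathcal I_-$ be the set of indices $i$ at which the $K$ pairs $(u_i^k,v_i^k)$ are not all zero and lie on one ray spanned by a vector with two negative entries. This set is empty if $z^*$ is strongly stationary.

Let $M$ be the set of multiplier vectors whose entries have the same signs ($+$, $0$ or $-$) as those of $\lambda^*$, and whose pairs at each $i\in\mathcal I_-$ lie on one ray. This is a smooth manifold: the nonzero pairs at $i\in\mathcal I_-$ are parameterized as $-\zeta_i^k(1,\rho_i)$ with $\zeta_i^k,\rho_i>0$.

Define $\Phi(z,\lambda)$ on $R^n\times M$ by listing the left-hand sides of (2) for all $k$, followed by the values of the components of $g^k,h^k,G,H$ that vanish at $z^*$. Each active $G_i$ or $H_i$ is listed once.

**Definition 2.5.** The point $z^*$ is *regular* if the derivative of $\Phi$ at $(z^*,\lambda^*)$ is surjective.

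Regularity does not require $z^*$ to be isolated. We use it through the implicit function theorem. If $\tilde\Phi(z,\lambda,\eta)$ is continuously differentiable near $(z^*,\lambda^*,0)$ and equals $\Phi$ at $\eta=0$, then it has a continuously differentiable curve of zeros $(z(\eta),\lambda(\eta))$ through $(z^*,\lambda^*)$. For small $\eta$, inactive constraints stay inactive and multipliers keep their signs. We never modify the rows of $g^k$ and $h^k$, so (3) holds along the curve.

A *perturbation* of (1) adds a linear function of $(x^k,y)$ to each $f^k$ and a constant to each component of $g^k,h^k,G,H$.

**Lemma 2.6.** Suppose the data are infinitely differentiable. Then the following hold for almost every perturbation.

(i) Every qualified point is regular.

(ii) If $K\le m$, then $s^1,\dots,s^K$ are linearly independent at every qualified point without degenerate indices.

*Proof.* (i) There are finitely many choices of the active set and of $M$. For each choice, a perturbation changes $\Phi$ by a constant vector, which is a surjective linear function of the perturbation. The claim follows from Sard's theorem.

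(ii) Fix an active set that contains exactly one of $G_i,H_i$ for each $i$, and $l$ components of the $g^k$ and $h^k$ in total. Define $\Psi$ like $\Phi$, but let all multipliers of active constraints range freely. Then $\Psi$ is a smooth map of $R^{n+l+Km}$ into itself. Since $K\le m$, the points at which $s^1,\dots,s^K$ are dependent form a null set, and so does their image under $\Psi$. The perturbations in question therefore form a null set. □

## 3 The Limits of the SNCP Algorithm

The system NCP($t$) describes the KKT points of Scholtes's scheme. It consists of (2), (3) and

$$
\begin{gathered}
u^k=\alpha^k-H\circ\delta^k,\qquad v^k=\beta^k-G\circ\delta^k,\\
0\le G\perp\alpha^k\ge0,\qquad 0\le H\perp\beta^k\ge0,\qquad 0\le te-G\circ H\perp\delta^k\ge0,
\end{gathered}\tag{4}
$$

for $k=1,\dots,K$. The first example shows that it may have no solution.

**Example 3.1.** In a Hotelling duopoly, two firms set prices $x^1,x^2\in[\frac12,\frac32]$, and $y$ is the market share of the first. Let

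$$
f^1=-x^1y,\qquad f^2=-x^2(1-y),\qquad G=y,\qquad H=2y-1+x^1-x^2.
$$

The unique equilibrium is $(1,1,\frac12)$. The $y$-component of (2) reads

$$
-x^1=\alpha^1+2\beta^1-\delta^1(H+2G),\qquad x^2=\alpha^2+2\beta^2-\delta^2(H+2G).
$$

The first equation gives $\delta^1>0$, so $GH=t$. The second gives $\alpha^2>0$ or $\beta^2>0$, so $GH=0$. Hence NCP($t$) is infeasible for every $t>0$.

**Definition 3.2.** A qualified point is *unanimous* if, for each $i$, the $K$ pairs $(u_i^k,v_i^k)$ either all lie in $R^2_+$ or all lie on one ray contained in $-R_+^2$.

A strongly stationary qualified point is unanimous exactly when $s_i^ks_i^l\ge0$ for all leaders $k,l$ and all nondegenerate $i$.

**Theorem 3.3.** Suppose the MPEC-LICQ holds at $z^*$.

(i) If the SNCP algorithm reaches $z^*$, then $z^*$ is qualified and unanimous.

(ii) If $z^*$ is qualified, unanimous and regular, then NCP($t$) has a solution $z(t)$ for every small $t>0$, and $z(t)\to z^*$. If $z^*$ is also strongly stationary, then $\|z(t)-z^*\|=O(t)$.

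In particular, for infinitely differentiable data and almost every perturbation, a point satisfying the MPEC-LICQ is reached if and only if it is weakly stationary and unanimous.

*Proof.* (i) Consider a solution of NCP($t$) and an index $i$. If $G_iH_i<t$, then $\delta_i^k=0$ for all $k$, and all pairs are nonnegative. If $G_iH_i=t$, then $\alpha_i^k=\beta_i^k=0$ for all $k$, and all pairs lie on the ray spanned by $-(H_i,G_i)$. The condition in Definition 3.2 is preserved under limits, so Lemma 2.4 gives the claim.

(ii) We modify $\Phi$ index by index. If all pairs at $i$ are nonnegative, we change nothing and set $(\alpha_i^k,\beta_i^k,\delta_i^k)=(u_i^k,v_i^k,0)$. Otherwise we set $\alpha_i^k=\beta_i^k=0$. Up to interchanging $G_i$ and $H_i$, one of three cases occurs.

(a) The index is nondegenerate, $H_i(z^*)>0$, and $u_i^k\le0$ for all $k$. Replace the value $G_i$ by $G_i-t/H_i$, and replace $\nabla_kG_i$ in (2) by $\nabla_kG_i+(t/H_i^2)\nabla_kH_i$. Set $\delta_i^k=-u_i^k/H_i$.

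(b) The index is degenerate, and $u_i^k\le0=v_i^k$ for all $k$. Replace the values $G_i,H_i$ by $G_i-t^{2/3}$ and $H_i-t^{1/3}$. Replace $\nabla_kG_i$ in (2) by $\nabla_kG_i+t^{1/3}\nabla_kH_i$. Set $\delta_i^k=-u_i^kt^{-1/3}$.

(c) The index lies in $\mathcal I_-$. Replace the values $G_i,H_i$ by $G_i-\sqrt{t\rho_i}$ and $H_i-\sqrt{t/\rho_i}$. Set $\delta_i^k=\zeta_i^k\sqrt{\rho_i/t}$, with $\zeta_i^k=0$ for a zero pair.

The modified map is continuously differentiable in $(z,\lambda,\eta)$, where $\eta=t^{1/6}$, and it equals $\Phi$ at $\eta=0$. It therefore has zeros tending to $(z^*,\lambda^*)$. In each of the three cases, such a zero satisfies $G_i,H_i>0$, $G_iH_i=t$ and $\delta_i^k\ge0$. The contribution of index $i$ to the modified equation (2) is $\delta_i^k\nabla_k(G_iH_i)$, as (4) requires. So $z(t)$ solves NCP($t$).

If $z^*$ is strongly stationary, cases (b) and (c) do not occur, and we may take $\eta=t$. The last assertion follows from Lemma 2.6(i). □

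Next we measure how far NCP($t$) is from being solvable. As in Kanzow and Schwartz [8], an *$\varepsilon$-solution* satisfies every equation and inequality up to an error $\varepsilon$, and each product of a multiplier with its inequality constraint is at most $\varepsilon$ in absolute value. Here $u^k$ and $v^k$ are defined by (4).

For a strongly stationary qualified point $z^*$ and a nondegenerate $i$, put

$$
\pi_i^k=\frac{s_i^k}{G_i(z^*)+H_i(z^*)},\qquad \pi_i^\pm=\max\{0,\pm\pi_i^1,\dots,\pm\pi_i^K\},\qquad \kappa=\max_i\frac{\pi_i^+\pi_i^-}{\pi_i^++\pi_i^-}.
$$

We interpret $0/0$ and an empty maximum as $0$. Thus $\kappa=0$ exactly when $z^*$ is unanimous. In Example 3.1, $\kappa=\frac12$.

**Theorem 3.4.** Let $z^*$ be qualified and strongly stationary.

(i) If $t_\nu\to0$ and $z_\nu\to z^*$ are $\varepsilon_\nu$-solutions of NCP($t_\nu$), then $\liminf\varepsilon_\nu/t_\nu\ge\kappa$.

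(ii) If $z^*$ is regular, then NCP($t$) has $(\kappa+o(1))t$-solutions that tend to $z^*$ as $t\to0$.

*Proof.* (i) Pass to a subsequence along which $\varepsilon_\nu/t_\nu$ tends to its lower limit, which we may assume finite. We omit $\nu$. Let $i$ be nondegenerate, say with $H_i^*=H_i(z^*)>0$. We have

$$
t\le|G_iH_i|+|t-G_iH_i|.\tag{5}
$$

Multiplying by $\min\{|\alpha_i^k|,|\delta_i^k|\}$ shows that this minimum is at most $(H_i+1)\varepsilon/t$, and hence bounded. Since $u_i^k=\alpha_i^k-\delta_i^kH_i$, it follows that $|\delta_i^k|=O(1+|u_i^k|)$. Also $\beta_i^k\to0$ and $G_i\to0$, so $v_i^k=o(1+|u_i^k|)$. The multipliers of inactive components of $g^k$ tend to zero. The argument of Lemma 2.4 now shows that $u^k$ and $v^k$ converge to the multipliers at $z^*$.

Suppose $\pi_i^+\pi_i^->0$, and choose leaders $k,l$ with $\pi_i^k=\pi_i^+$ and $\pi_i^l=-\pi_i^-$. Since $\delta_i^k,\alpha_i^l\ge-\varepsilon$,

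$$
\alpha_i^k=u_i^k+\delta_i^kH_i\ge\pi_i^+H_i^*-o(1),\qquad \delta_i^lH_i=\alpha_i^l-u_i^l\ge\pi_i^-H_i^*-o(1).
$$

Hence $|G_iH_i|\le(1+o(1))\varepsilon/\pi_i^+$ and $|t-G_iH_i|\le(1+o(1))\varepsilon/\pi_i^-$. Substituting in (5) proves (i).

(ii) Indices at which all pairs are nonnegative are treated as in Theorem 3.3. At any other index, say with $H_i(z^*)>0$, let $\vartheta_i=\pi_i^-/(\pi_i^++\pi_i^-)$, and replace the value $G_i$ in $\Phi$ by $G_i-\vartheta_it/H_i$.

For leaders with $u_i^k\ge0$, set $(\alpha_i^k,\beta_i^k,\delta_i^k)=(u_i^k,0,0)$. For the others, replace $\nabla_kG_i$ by $\nabla_kG_i+(\vartheta_it/H_i^2)\nabla_kH_i$ and set $(\alpha_i^k,\beta_i^k,\delta_i^k)=(0,0,-u_i^k/H_i)$. The resulting zeros satisfy NCP($t$) exactly, except for the products

$$
\alpha_i^kG_i\le(\pi_i^++o(1))\,\vartheta_it,\qquad \delta_i^k(t-G_iH_i)\le(\pi_i^-+o(1))(1-\vartheta_i)t.
$$

Both are at most $(\kappa+o(1))t$. □

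Thus a stopping rule with $\varepsilon=o(t)$ excludes every non-unanimous equilibrium that satisfies the MPEC-LICQ.

Unanimity also depends on how the game is written. Adding $c_kG^{\mathrm T}H$ to $f^k$ changes no objective value on the feasible set. Part (i) below is the familiar exact penalty property [1, 11].

**Corollary 3.5.** Let $z^*$ be qualified and strongly stationary, and replace each $f^k$ by $f^k+c_kG^{\mathrm T}H$.

(i) If $c_k\ge\max_i\pi_i^-$ for all $k$, then $z^*$ solves the new NCP($t$) for every $t>0$.

(ii) If $K\ge2$, some index is nondegenerate, and $c_1=-c_2$ is large enough, then the SNCP algorithm does not reach $z^*$.

*Proof.* The replacement adds $c_k$ to each $\pi_i^k$ and leaves the other multipliers unchanged. In (i), all $u^k,v^k$ become nonnegative, so (4) holds with $\delta^k=0$. In (ii), leaders 1 and 2 have opposite signs, and Theorem 3.3(i) applies. □

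## 4 General Regularization Schemes

We now ask whether a different choice of $C_t$ can reach all equilibria without a change in the objectives.

For an admissible scheme, let $\mathcal R$ be the set of limits of sequences $(w_\nu,\xi_\nu^1,\dots,\xi_\nu^K)$ with $t_\nu\to0$, $w_\nu\in C_{t_\nu}$ and $\xi_\nu^k\in N_{t_\nu}(w_\nu)$. A diagonal argument shows that $\mathcal R$ is closed. By Lemma 2.4, if a qualified point $z^*$ is reached, then

$$
T(z^*):=\big((G(z^*),H(z^*)),(u^1,v^1),\dots,(u^K,v^K)\big)\in\mathcal R.\tag{6}
$$

### 4.1 Three obstructions

Lemma 4.1 concerns admissible schemes with equations. Lemmas 4.2 and 4.3 concern those without.

**Lemma 4.1.** If $q\ge1$, then every element of $\mathcal R$ has an index $i$ at which the $K$ pairs $(u_i^k,v_i^k)$ lie on one line through the origin.

*Proof.* By (A1), $\nabla\psi_{t_\nu,1}(w_\nu)\ne0$. Normalize these gradients and pass to a limit $(u',v')\ne0$. Any real multiple of the gradient may be added to $\xi_\nu^k$, so (A2) gives

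$$
(u_i^k+cu_i')(v_i^k+cv_i')\ge0\qquad\text{for all } c\in R.
$$

Choose $i$ with $(u_i',v_i')\ne0$. If both entries are nonzero, the two factors must have the same root. If one entry is zero, the corresponding factor must vanish identically. In either case $(u_i^k,v_i^k)$ is a multiple of $(u_i',v_i')$. □

**Lemma 4.2.** Let $q=0$, and let $W\subset R^{2m}$ be bounded. There is $t_0>0$ such that, for all $t<t_0$ and $w\in C_t\cap W$, some unit vector $d\in R^m$ satisfies

$$
d^{\mathrm T}(u+v)\ge0\qquad\text{for all }(u,v)\in N_t(w).
$$

Consequently, for every element of $\mathcal R$, the vectors $u^k+v^k$ lie in one closed half-space bounded by a hyperplane through the origin.

*Proof.* For small $t$ and $w\in C_t\cap W$, no unit vector in $N_t(w)$ has $u+v=0$. Otherwise (A2) would give a unit vector with $v=-u$ and $u\circ v\ge0$, which is impossible.

By (A1), no nontrivial nonnegative combination of the active gradients vanishes. The same is therefore true of their images under $(u,v)\mapsto u+v$, and Gordan's theorem of the alternative gives $d$. Passing to a limit of the vectors $d$ proves the last statement. □

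When $K\le m$, any $K$ vectors lie in such a half-space. The next lemma shows that a semialgebraic scheme has too few half-spaces available.

We use four standard facts about semialgebraic sets [3, Chapters 4, 6 and 7]:

- They can be partitioned into finitely many $C^1$ cells compatible with any finite family of semialgebraic subsets.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A nonempty set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$.
- If all fibers of a projection of $X$ have dimension $p$, then $\dim X$ is $p$ plus the dimension of the image.

**Lemma 4.3.** Let $K\ge2$ and $q=0$, and suppose the scheme is semialgebraic. Then there are $a>0$ and $v^1,v^2\in R^m$ such that no element of $\mathcal R$ begins with $\big((a,0),(0,v^1),(0,v^2)\big)$.

*Proof.* Apply Lemma 4.2 with $W=(1,2)^m\times(-1,1)^m$. On

$$
\Omega=\{(t,w)\mid 0<t<t_0,\ w\in C_t\cap W\},
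$$

choose $d=d(t,w)$ semialgebraically. Partition $\Omega$ into $C^1$ cells $\Sigma$, with $t$ as the first coordinate, on each of which the set of active constraints is constant. The nonempty slices $\Sigma_t$ of a cell are $C^1$ manifolds of a common dimension $p$.

Suppose first that $p>m$. The active constraints vanish on $\Sigma_t$, so their gradients are normal to it, and $\dim N_t(w)\le2m-p$. Hence

$$
X_\Sigma=\{(t,w,\xi^1,\xi^2)\mid(t,w)\in\Sigma,\ \xi^1,\xi^2\in N_t(w)\}
$$

has dimension at most $1+p+2(2m-p)\le3m$. Let $Y$ be the set of $(a,v^1,v^2)$ for which $\big(0,(a,0),(0,v^1),(0,v^2)\big)$ lies in the closure of one of these sets. Since $t>0$ on $X_\Sigma$, we have $\dim Y<3m$.

Suppose next that $p\le m$. The graph of $d$ over $\Sigma$ has dimension at most $m+1$. Let $F$ be the set of $(a,d)$ for which $(0,(a,0),d)$ lies in the closure of one of these graphs. Then $\dim F\le m$.

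Outside a set of vectors $a$ of dimension less than $m$, the fiber $F_a$ is finite and the fiber $Y_a\subset R^{2m}$ has dimension less than $2m$. Fix such an $a\in(1,2)^m$, and choose $v$ with $d^{\mathrm T}v\ne0$ for all $d\in F_a$. Since $Y_a$ has empty interior, there is $(v^1,v^2)\notin Y_a$ so close to $(v,-v)$ that

$$
(d^{\mathrm T}v^1)(d^{\mathrm T}v^2)<0\qquad\text{for all }d\in F_a.
$$

Assume an element of $\mathcal R$ begins as stated. Along a subsequence, $(t_\nu,w_\nu)$ lies in a single cell. If that cell has $p>m$, then $(v^1,v^2)\in Y_a$. If it has $p\le m$, then $d(t_\nu,w_\nu)$ accumulates at some $d\in F_a$ with $d^{\mathrm T}v^1\ge0$ and $d^{\mathrm T}v^2\ge0$. Both cases are impossible. □

### 4.2 A relaxation that attains the half-space bound

The following theorem shows that Lemma 4.2 is sharp up to the boundary of the half-space.

**Theorem 4.4.** For each $m$ there is an admissible relaxation, given by $3m$ smooth inequalities, with the following property. Let $z^*$ be a regular, strongly stationary point of an EPEC (1), with any number of leaders, at which the ULSC holds. Suppose some $d\in R^m$ satisfies $d^{\mathrm T}s^k>0$ for all $k$. Then there are KKT points at every small level $t$ that tend to $z^*$.

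*Proof.* Put $\tau=\sqrt t$. We use the smoothed minimum function [2]

$$
r_i(w)=\tfrac12\Big(a_i+b_i-\sqrt{(a_i-b_i)^2+4t}\Big).\tag{7}
$$

It satisfies $r(w+ce)=r(w)+ce$ and $\min\{a_i,b_i\}-\tau\le r_i<\min\{a_i,b_i\}$. For $a_i,b_i\ge0$, we have $r_i\le0$ exactly when $a_ib_i\le t$. The gradient of $r_i$ in $(a_i,b_i)$ is $(\theta_i,1-\theta_i)$ with $0<\theta_i<1$. Near a point with $a_i\ne b_i$, the function $r_i$ is smooth in $(t,w)$ up to $t=0$, where it equals $\min\{a_i,b_i\}$.

*Construction.* For a nonempty $B\subseteq\{1,\dots,m\}$, let $\sigma=\sum_{i\in B}(a_i+b_i)$ and

$$
Q_B=\{w\mid a_i,b_i\ge0,\ a_ib_i\le t\ \ (i\in B);\quad |r_j|\le\tau\tanh\sigma\ \ (j\notin B)\}.
$$

For an $m$-dimensional simplex $\Delta\subset[-1,1]^m$ with rational vertices, let $Q_\Delta=\{w\mid r(w)\in\tau\Delta\}$. Each of these sets is defined by at most $3m$ smooth inequalities and lies in $\{\|r\|_\infty\le\tau\}$. List them, in an order independent of $t$, as $Q^0,Q^1,\dots$, with $Q^0=Q_{\{1,\dots,m\}}$. Define

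$$
C_t=\bigcup_{0\le\ell\le t^{-1/4}}\big(Q^\ell+4\ell\tau e\big).
$$

Since $Q^0$ is Scholtes's set, $C\subseteq C_t$.

The $\ell$-th piece lies in the slab $|r_1-4\ell\tau|\le\tau$. Write it as $\{\varphi^\ell\ge0\}$, padding $\varphi^\ell$ to $3m$ components with the constant $1$. Take a smooth function $\chi:R\to[0,1]$ that equals $1$ on $[-\frac32,\frac32]$ and has support in $(-2,2)$. The functions $\chi_\ell=\chi(r_1/\tau-4\ell)$ have disjoint supports. Put

$$
\varphi_t=\sum_\ell\chi_\ell\varphi^\ell+\Big(\sum_\ell\chi_\ell-1\Big)e.
$$

If $\varphi_t(w)\ge0$, then $\chi_\ell(w)>0$ for some $\ell$, and $\varphi^\ell(w)\ge0$. Conversely, $\varphi_t=\varphi^\ell$ near the $\ell$-th piece. So $C_t=\{\varphi_t\ge0\}$, and we may check admissibility piece by piece.

*Property (A1).* For $Q_\Delta$, the active gradients are linearly independent because $r$ is a submersion. For $Q_B$ with $\sigma=0$, moving each pair $i\in B$ in the direction $(1,1)$ strictly increases all active constraints.

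For $Q_B$ with $\sigma>0$, first move the pairs in $B$ so that their active constraints strictly increase. For each $j\notin B$, at most one of the two bounds on $r_j$ is active. A large multiple of $\pm(1,1)$ in pair $j$ makes it strictly increase as well.

*Property (A2).* The translations are at most $4t^{1/4}$ in each coordinate, so they do not affect limits and may be omitted. Then $|\min\{a_i,b_i\}|\le2\tau$, so limits lie in $C$. Along a subsequence, all points lie in pieces $Q_\Delta$, or all lie in $Q_B$ for one $B$. In the first case put $B=\emptyset$.

For $j\notin B$, the $j$-th pair of $\xi\in N_t(w)$ has the form $s_j(\theta_j,1-\theta_j)$, where $s_j=u_j+v_j$ is bounded. Its entries have a nonnegative product. Moreover, $\theta_j\to0$ if $a_j$ has a positive limit, and $\theta_j\to1$ if $b_j$ does. So (A2) holds at $j$.

For $i\in B$, the $i$-th pair is a vector from Scholtes's cone plus $c(1,1)$, where

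$$
c=\frac{\tau}{\cosh^2\sigma}\sum_{j\notin B}(\mu_j^++\mu_j^-),\qquad s_j=\mu_j^+-\mu_j^-.\tag{8}
$$

Here $\mu_j^\pm\ge0$ are the multipliers of the two bounds on $r_j$. If $\sigma>0$, then $\mu_j^++\mu_j^-=|s_j|$. Hence $c\to0$, and (A2) at $i$ follows from (A2) for Scholtes's scheme. If $\sigma=0$, then $a_i=b_i=0$ and the pair is nonnegative, so (A2) holds again.

*Reaching $z^*$.* Let $B$ be the degenerate set of $z^*$. If $B\ne\emptyset$, let $\ell$ be the position of $Q_B$ in the list. If $B=\emptyset$, choose linearly independent rational vectors $p^1,\dots,p^m\in[-1,1]^m$ close to a small positive multiple of $d$, so that $(p^j)^{\mathrm T}s^k>0$ for all $j,k$. Let $\ell$ be the position of $Q_\Delta$, where $\Delta=\operatorname{conv}\{0,p^1,\dots,p^m\}$.

Modify $\Phi$ as follows. For each $j\notin B$, replace the active one of $G_j,H_j$ by $r_j(G,H)$, both in (2) and among the constraint values. Then subtract $4\ell\tau$ from these values, and from the values $G_i,H_i$ for $i\in B$. The modified map is continuously differentiable in $(z,\lambda,\tau)$ and equals $\Phi$ at $\tau=0$. It therefore has zeros $(z(t),\lambda(t))\to(z^*,\lambda^*)$.

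The point $w=(G(z(t)),H(z(t)))-4\ell\tau e$ satisfies $a_i=b_i=0$ for $i\in B$ and $r_j=0$ for $j\notin B$. So $w\in Q^\ell$. Leader $k$ satisfies (2) with the pairs $s_j^k(t)(\theta_j,1-\theta_j)$ for $j\notin B$ and $(u_i^k(t),v_i^k(t))$ for $i\in B$. It remains to show that this vector lies in the cone $N_t$.

If $B\ne\emptyset$, take $\mu_j^\pm$ to be the positive and negative parts of $s_j^k(t)$. By (8), it suffices that $u_i^k(t),v_i^k(t)\ge\tau\sum_{j\notin B}|s_j^k(t)|$ for $i\in B$. This holds for small $t$, because the left-hand sides have positive limits by the ULSC.

If $B=\emptyset$, the inward normals of the facets of $\Delta$ through $0$ generate the cone $\{s\mid(p^j)^{\mathrm T}s\ge0\text{ for all }j\}$. This cone contains $s^k(t)$ for small $t$. □

### 4.3 Complete schemes

**Definition 4.5.** An admissible scheme is *complete for $K$ leaders* if, for every EPEC (1) with infinitely differentiable data and almost every perturbation, it reaches every local equilibrium at which the MPEC-LICQ and the ULSC hold.

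For $K=1$, Scholtes's scheme is complete by Theorem 3.3. The following theorem settles the remaining cases.

**Theorem 4.6.** Let $K\ge2$ and $m\ge1$.

(i) If $K\le m$, then the relaxation of Theorem 4.4 is complete.

(ii) Let an admissible scheme be given, and suppose that $K>m$ or that the scheme is semialgebraic. Then there is an EPEC, with convex quadratic objectives and affine $g^k,G,H$, such that every sufficiently small perturbation has an equilibrium satisfying the MPEC-LICQ and the ULSC, but has no local equilibrium that the scheme reaches.

Hence a complete scheme exists if and only if $K\le m$, and no complete scheme is semialgebraic.

*Proof.* (i) Take a perturbation as in Lemma 2.6, and a local equilibrium satisfying the MPEC-LICQ and the ULSC. It is strongly stationary and regular. If some index $i$ is degenerate, then $s_i^k>0$ for all $k$, and we take $d$ to be the $i$-th unit vector. Otherwise the $s^k$ are linearly independent, and we solve $d^{\mathrm T}s^k=1$ for $k=1,\dots,K$. In both cases Theorem 4.4 applies.

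(ii) Suppose first that $q\ge1$. Let $x^k\in R^m$ be unconstrained, and put

$$
G=y,\qquad H=y-\sum_lx^l,\qquad f^k=e^{\mathrm T}G+k\,e^{\mathrm T}H.
$$

For fixed rivals, $(G,H)$ is an invertible affine function of $(x^k,y)$, so the MPEC-LICQ holds. After a small perturbation, leader $k$ minimizes $(u^k)^{\mathrm T}G+(v^k)^{\mathrm T}H$ up to a constant, with $(u^k,v^k)$ close to $(e,ke)$.

The local equilibria are therefore exactly the points with $G=H=0$. They are global equilibria, and their multipliers are $(u^k,v^k)>0$. At every index, the pairs of leaders 1 and 2 are linearly independent. By (6) and Lemma 4.1, none of these equilibria is reached.

Suppose next that $q=0$. Given $a>0$ and $v^1,\dots,v^K\in R^m$, consider

$$
f^k=\tfrac12\|x^k\|^2+(v^k)^{\mathrm T}H,\qquad -\frac a{2K}\le x^k\le\frac a{2K},\qquad G=y,\qquad H=y-a-\sum_lx^l.\tag{9}
$$

Since $G-H\ge a/2$, feasibility forces $H=0$. Each leader thus minimizes $\frac12\|x^k\|^2$ over a box. The unique local equilibrium is $x=0$, $y=a$. It is global, satisfies the MPEC-LICQ, has no degenerate index, and has

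$$
T=\big((a,0),(0,v^1),\dots,(0,v^K)\big).
$$

A small perturbation still forces $H=0$ and only adds a small linear term to each reduced objective. So these properties persist, and $T$ varies continuously. Since $\mathcal R$ is closed, it suffices by (6) to choose the data so that $T\notin\mathcal R$.

If $K>m$, let $v^1,\dots,v^m$ be the unit vectors and $v^{m+1}=-e$. These lie in no closed half-space through the origin, so Lemma 4.2 applies. If the scheme is semialgebraic, take $a,v^1,v^2$ from Lemma 4.3. □

## 5 Random Problems and Comparison

We use the family (9) to compare the SNCP algorithm with the best possible relaxation. Let the entries of $v^1,\dots,v^K$ be independent, with densities symmetric about zero. Wendel's theorem [16] states that $K$ independent, symmetrically distributed random vectors in general position in $R^m$ lie in a common half-space through the origin with probability

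$$
P_{K,m}=2^{1-K}\sum_{j=0}^{m-1}\binom{K-1}{j}.
$$

**Corollary 5.1.** The SNCP algorithm reaches the unique equilibrium of (9) with probability $2^{-m(K-1)}$. No admissible relaxation reaches it with probability greater than $P_{K,m}$, and the relaxation of Theorem 4.4 attains this bound.

*Proof.* Almost surely no entry of any $v^k$ vanishes. Writing $\hat v^k$ for the unknown multipliers, the system $\Phi=0$ is then

$$
x^k-v^k+\hat v^k=0,\qquad v^k-\hat v^k=0\qquad(k=1,\dots,K),\qquad H=0.
$$

This linear system is nonsingular, so the equilibrium is regular. At each index the $K$ signs agree with probability $2^{1-K}$, independently of the other indices. Theorem 3.3 gives the first claim.

Vectors in general position that lie in a closed half-space through the origin also lie in an open one. The other claims therefore follow from Lemma 4.2, Theorem 4.4 and Wendel's theorem. □

**TABLE 5.1.** Probability of reaching the equilibrium of (9)

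| $(K,m)$ | $(2,1)$ | $(3,2)$ | $(5,2)$ | $(2,12)$ | $(5,10)$ |
|---|---|---|---|---|---|
| SNCP | $1/2$ | $1/16$ | $1/256$ | $2^{-12}$ | $2^{-40}$ |
| Best admissible relaxation | $1/2$ | $3/4$ | $5/16$ | $1$ | $1$ |

We add three remarks.

- The test problems in [15] have two leaders and fifteen pairs, three of them degenerate. If the signs at the other twelve are independent and symmetric, a generated solution is unanimous with probability $2^{-12}$. We have not examined those instances.

- This is consistent with the good numerical results in [15], where $t$ is decreased to $10^{-15}$. By Theorem 3.4, the obstruction at a regular equilibrium is of size $\kappa t$. It becomes invisible once this falls below the solver's tolerance.

- Smoothing avoids the sign condition but meets a different one. By Lemma 4.1, any admissible scheme containing an equation forces the leaders' multiplier pairs to be collinear at some index.

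## 6 Conclusions

We have shown that, generically and under the MPEC-LICQ, the SNCP algorithm reaches exactly the unanimous stationary points. We have also found the smallest residual of its subproblems near any other regular strongly stationary point. Among admissible regularizations for $K\ge2$ leaders, a complete scheme exists only when the leaders do not outnumber the complementarity pairs, and even then it cannot be semialgebraic. The relaxation of Theorem 4.4 serves to prove sharpness and is not proposed for computation.

The negative results concern exact KKT points of schemes that change only the shared constraint set and satisfy (A1) and (A2). They do not cover relaxations that retain parts of the complementarity set and so violate the MFCQ, such as that of [14]. Nor do they cover formulations in which each leader has a private copy of $y$. Within the SNCP algorithm, Theorem 3.4 and Corollary 3.5 give two ways to recover a regular equilibrium: keep the tolerance above $(\kappa+o(1))t$, or add a sufficiently large multiple of $G^{\mathrm T}H$ to every objective.
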